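# Differential Stability of Control Constrained Navier-Stokes Problems at Zero Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed, box-constrained optimal control of the two-dimensional instationary Navier-Stokes equations at a nominal parameter with zero control cost. We assume that the bounds are Lipschitz in space, that the nominal adjoint state is regular and satisfies a Hardy-type inequality, and that a second order condition holds. The last condition is shown to be equivalent to quadratic growth in a negative norm. Nearby problems then have local solutions. At the nominal parameter these are Lipschitz stable and differentiable with respect to the viscosity, the weights of the state terms, the targets and the initial state. If the bounds have finite weighted energy, the control cost may be varied too. The derivative solves a linear-quadratic problem on the switching set. Local uniqueness can fail. We prove uniqueness of the state, and its Lipschitz continuity on a neighborhood, for smoother data under further nondegeneracy assumptions. A variant covers problems without terminal observation.

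## 1 Introduction

In flow control the quadratic control cost often serves only as a regularization. It is then natural to ask whether sensitivity analysis remains possible without it. We consider the problem **(P(p))**:

$$\text{minimize}\quad J=\frac{\alpha_Q}{2}\|y-y_Q\|^2_{L^2(Q)}+\frac{\alpha_T}{2}\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac{\alpha_R}{2}\|\operatorname{curl}y\|^2_{L^2(Q)}+\frac{\gamma}{2}\|u\|^2_{L^2(Q)}$$

subject to

$$y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0,$$

and $u\in U_{\rm ad}=\{u: a\le u\le b\}$. Here $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\Omega\subset\mathbb R^2$. The parameter is $p=(\nu,\alpha_Q,\alpha_T,\alpha_R,\gamma,y_Q,y_T,y_0)$.

Griesse, Hintermüller and Hinze [7, Theorem 4.1] proved local uniqueness, Lipschitz continuity and directional differentiability of solutions at a nominal parameter $p^*$. They require $\gamma^*>0$ and coercivity of the Hessian of the Lagrangian in $L^2(Q)$. For $\gamma^*=0$ the reduced Hessian is compact, so this coercivity is impossible unless $a=b$. Optimal controls are then typically bang-bang, and their difference quotients concentrate on the switching set.

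We extend the differentiability theorem of [7] to $\gamma^*=0$. Our hypotheses are regularity of the bounds and of the nominal adjoint $\lambda^*$, a Hardy inequality for a weight built from $\lambda^*$, and a second order condition that characterizes quadratic growth (Theorem 3.9). Under them we obtain the following.

- For $\gamma=0$, all nearby stationary points obey a Lipschitz estimate at $p^*$ and share one derivative, which is linear in the direction. It is a Hadamard derivative in the energy norms and, for state and adjoint, a Fréchet derivative in $L^2(Q)$ (Theorem 4.1).
- The same holds for $\gamma\ge0$ if the bounds have finite weighted energy. For general bounds we give an explicit modulus in $\gamma$, and we show that Lipschitz dependence on $\gamma$ can fail.
- Unlike in [7], local uniqueness can fail (Example 7.3). For smoother data and under further nondegeneracy assumptions, state and adjoint are unique and Lipschitz on a neighborhood within $\{\gamma=0\}$ (Theorem 4.2).
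- For $\alpha_T=0$, including pure velocity tracking, a version holds in which the Hardy inequality is needed only before the final time (Theorem 6.1).

We now place these results in the literature. For $\gamma^*>0$, besides [7], see [9, 11, 14]. Bang-bang control of the instationary Navier-Stokes equations is studied in [1] and by Domínguez Corella, Jork, Nečasová and Simon [6]. The latter prove Hölder estimates in $L^1$, under an $L^1$ growth condition, for perturbations of the target, the initial state and $\gamma$. Rates for $\gamma\to0$ in other problems are given in [5, 10]. We know of no differentiability result for the unregularized Navier-Stokes problem.

The closest work is that of Christof and G. Wachsmuth [3, 4] on elliptic bang-bang problems. The surface term in the second order condition, and the description of the derivative as a measure on the switching set, are due to them. D. and G. Wachsmuth [15] proved differentiability of the sign function between suitable function spaces. Negative Sobolev norms are used for elliptic growth conditions in [16].

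The theory in [2, 3, 4] rests on quadratic growth in $L^1$ and on the measure condition $|\{|\lambda^*|\le\varepsilon\}|\le C\varepsilon$. We show that for no-slip flows controlled up to the wall this condition *never* holds (Proposition 7.2). The Hardy inequality replaces it. It allows the switching curves to meet the wall and to change their topology in time (Lemma 7.1).

Section 2 fixes the setting. Section 3 treats the switching law and the linearized optimality system, and Section 4 contains the main results. Section 5 expands the minimum value function, Section 6 deals with $\alpha_T=0$, and Section 7 discusses the assumptions.

## 2 Preliminaries

Let $\Omega$ be a bounded domain with $C^2$ boundary, and let $H$ and $V$ be the usual solenoidal subspaces of $L^2(\Omega)^2$ and $H_0^1(\Omega)^2$. We use

$$W=L^2(V)\cap H^1(V'),\qquad H^{2,1}=L^2(V\cap H^2)\cap H^1(H),\qquad E=L^2(V)\cap C([0,T];H),$$

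and $P=\mathbb R^5\times L^2(Q)^2\times H\times V$. Unlabeled norms and scalar products of functions are those of $L^2$. The symbols $\nabla$ and $\nabla^2$ act in space only. Put $A=-\Delta$, $B(y,z)=(y\cdot\nabla)z$ and $G(\lambda)=\nabla\lambda+\nabla\lambda^\top$. The optimality system is

$$\begin{aligned}
&y_t+\nu Ay+B(y,y)=u,&&y(0)=y_0,\\
&-\lambda_t+\nu A\lambda-G(\lambda)y=-\alpha_Q(y-y_Q)-\alpha_RAy,&&\lambda(T)=-\alpha_T(y(T)-y_T),\\
&u\in U_{\rm ad},\qquad(\gamma u-\lambda,\tilde u-u)\ge0&&\text{for all }\tilde u\in U_{\rm ad},
\end{aligned}\tag{OS}$$

with the differential equations understood in $L^2(V')$. Fix a solution $(y^*,u^*,\lambda^*)$ for a parameter $p^*$ with $\nu^*>0$ and nonnegative weights. Define

$$Lz=z_t+\nu^*Az+B(y^*,z)+B(z,y^*),\qquad L^*\varphi=-\varphi_t+\nu^*A\varphi-G(\varphi)y^*,$$

$$Kz=\alpha_Q^*z+\alpha_R^*Az-G(\lambda^*)z,\qquad \Upsilon(z)=\langle Kz,z\rangle+\alpha_T^*\|z(T)\|^2 .$$

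The next facts follow from the standard two-dimensional theory [7, 8, 13] and the implicit function theorem.

**Lemma 2.1 (State and Adjoint Equations)** *The maps $z\mapsto(Lz,z(0))$ and $\varphi\mapsto(L^*\varphi,\varphi(T))$ are isomorphisms from $W$ onto $L^2(V')\times H$ and from $H^{2,1}$ onto $L^2(H)\times V$. For $\nu>0$, the first two lines of (OS) define a $C^1$ map $(p,u)\mapsto(y,\lambda)\in H^{2,1}\times W$. It is continuous into $H^{2,1}\times H^{2,1}$ if $y_T$ varies in $V$ or $\alpha_T=0$. If $p_n\to p$ and $u_n\rightharpoonup u$ in $L^2(Q)$, then $y_n\to y$ in $E$. Local minimizers satisfy (OS).*

For $\delta\in\mathcal Y=L^2(V')\times H\times L^2(V')\times H$ consider

$$L^*\varphi=-Kz+\delta_1,\quad\varphi(T)=-\alpha_T^*z(T)+\delta_2,\qquad Lz=v+\delta_3,\quad z(0)=\delta_4.\tag{LS}$$

Testing the last equation with $\varphi$ gives

$$\langle v,\varphi\rangle+\Upsilon(z)=\langle\delta_1,z\rangle+(\delta_2,z(T))-\langle\delta_3,\varphi\rangle-(\delta_4,\varphi(0)).\tag{1}$$

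To a direction $\hat p\in P$ we associate the data

$$\delta(\hat p)=\big(-\hat\nu A\lambda^*+\alpha_Q^*\hat y_Q-\hat\alpha_Q(y^*-y_Q^*)-\hat\alpha_RAy^*,\ \ \alpha_T^*\hat y_T-\hat\alpha_T(y^*(T)-y_T^*),\ \ -\hat\nu Ay^*,\ \ \hat y_0\big).$$

**Lemma 2.2 (Differences)** *Let $(y,u,\lambda)$ and $(\bar y,\bar u,\bar\lambda)$ solve (OS) for $p$ and $\bar p$. Suppose that both $(y,\lambda,p)$ and $(\bar y,\bar\lambda,\bar p)$ lie within distance $\kappa\le1$ of $(y^*,\lambda^*,p^*)$ in $H^{2,1}\times W\times P$. Then $(z,v,\varphi)=(y-\bar y,u-\bar u,\lambda-\bar\lambda)$ solves (LS), and with $\hat p=p-\bar p$,*

$$\|\delta-\delta(\hat p)\|_{\mathcal Y}\le C\kappa\big(\|z\|_{L^2(V)}+\|z(T)\|+\|\varphi\|_W+\|\hat p\|_P\big)+\|G(\bar\lambda-\lambda^*)z\|_{L^2(V')}.$$

**Proof:** Subtraction gives $\delta_4=\hat y_0$ and

$$\begin{aligned}
\delta_1={}&-(\nu-\nu^*)A\varphi+G(\varphi)(y-y^*)+G(\bar\lambda-\lambda^*)z-(\alpha_Q-\alpha_Q^*)z-(\alpha_R-\alpha_R^*)Az\\
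&-\hat\nu A\bar\lambda+\alpha_Q\hat y_Q-\hat\alpha_Q(\bar y-\bar y_Q)-\hat\alpha_RA\bar y,\\
\delta_2={}&-(\alpha_T-\alpha_T^*)z(T)+\alpha_T\hat y_T-\hat\alpha_T(\bar y(T)-\bar y_T),\\
\delta_3={}&-(\nu-\nu^*)Az-B(y-y^*,z)-B(z,\bar y-y^*)-\hat\nu A\bar y.
\end{aligned}$$

The estimate follows from $H^{2,1}\subset L^\infty(V)$ and $V\subset L^4(\Omega)^2$. □

Write $J(u)$ for the reduced objective at $p^*$. The Lagrangian is quadratic in $(y,u)$, so with $v=u-u^*$,

$$J(u)-J(u^*)=(\gamma^*u^*-\lambda^*,v)+\tfrac{\gamma^*}2\|v\|^2+\tfrac12\Upsilon(y-y^*).\tag{2}$$

## 3 Differential Stability of the Switching Law and the Linearized Optimality System

Throughout this section we make the following two assumptions.

**Assumption 3.1 (Nominal Point)** *We have $\gamma^*=0$, $\lambda^*\in H^{2,1}$ and $a,b\in L^\infty(0,T;W^{1,\infty}(\Omega))^2$.*

The condition on $\lambda^*$ holds if $y_T^*\in V$. For $i=1,2$ let $Q_i=\{a_i<b_i\}$ and

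$$\rho_i=|\lambda_i^*|+|\nabla\lambda_i^*|^2,\qquad w_i=\frac{1+|\nabla^2\lambda_i^*|}{\rho_i}\ \text{ on }Q_i,\qquad w_i=0\ \text{ elsewhere}.$$

**Assumption 3.2 (Hardy Condition)** *There is $C$ such that $\sum_i\int_Qw_i\psi_i^2\le C\|\psi\|_W^2$ for all $\psi\in W$.*

Let $\mathcal D$ be the Hilbert space of all $\psi\in L^2(H_0^1(\Omega))^2$ with

$$\|\psi\|_{\mathcal D}^2=\sum_i\int_Q\big(|\nabla\psi_i|^2+w_i\psi_i^2\big)<\infty .$$

Then $W\subset\mathcal D$ continuously, and $L^2(Q)^2$ is dense in $\mathcal D'$. Testing with elements of $V$ that are constant on a ball shows that $w_i$ is locally integrable. Hence $C_c^\infty(Q)^2\subset\mathcal D$, and $\rho_i>0$ a.e. on $Q_i$. Since $\nabla\lambda_i^*=0$ a.e. on $\{\lambda_i^*=0\}$, we get $\lambda_i^*\ne0$ a.e. on $Q_i$. Thus $u^*$ is bang-bang.

Our main tool is the following scalar estimate.

**Lemma 3.3 (Switching Estimate)** *Let $\ell\in L^2(H^2(\Omega))$, $f\in L^2(H^1(\Omega))$, $\zeta\in L^2(H^1_0(\Omega))$ and $N=\{\zeta\neq0\}$. Put*

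$$\rho=|\ell|+|\nabla\ell|^2,\qquad X=\nabla\ell/\rho,\qquad w=(1+|\nabla^2\ell|)/\rho,\qquad |f|_N^2=\int_N\big(|\nabla f|^2+wf^2\big).$$

*Suppose that $\rho>0$ a.e. on $N$ and that $|f|_N$ and $|\zeta|_N$ are finite. Define, with $\operatorname{div}X$ computed pointwise,*

$$d(f,\zeta)=-\int_{N\cap\{\ell>0\}}\big(X\cdot\nabla(f\zeta)+f\zeta\operatorname{div}X\big).$$

*Then $|d(f,\zeta)|\le C|f|_N|\zeta|_N$. If $s:Q\to[0,1]$ equals $1$ on $\{\ell+f>0\}$ and $0$ on $\{\ell+f<0\}$, then*

$$\Big|\int_Q(s-\chi_{\{\ell>0\}})\zeta-d(f,\zeta)\Big|\le C|f|_{N'}|\zeta|_{N'},\qquad N'=N\cap\{|\ell|\le|f|\}.\tag{3}$$

*The constant $C$ is absolute.*

**Proof:** Let $s^*=\chi_{\{\ell>0\}}$ and $g=(\ell+f)^+-\ell^+$. The gradient of a Sobolev function vanishes a.e. on its zero set. Hence

$$(s-s^*)\nabla\ell=\nabla g-s\nabla f .$$

For a.e. $t$, the field $X_\varepsilon=\nabla\ell/(\rho+\varepsilon)$ belongs to $H^1(\Omega)\cap L^\infty(\Omega)$. It satisfies

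$$|X_\varepsilon|^2\le w,\qquad|\operatorname{div}X_\varepsilon|\le4w,\qquad 1=X_\varepsilon\cdot\nabla\ell+\frac{|\ell|+\varepsilon}{\rho+\varepsilon}.$$

Multiply the last identity by $(s-s^*)\zeta$ and integrate by parts in $x$. All integrands vanish a.e. outside $N$. Since $|g|\le|f|$, dominated convergence as $\varepsilon\to0$ gives

$$\int_Q(s-s^*)\zeta=-\int_Ng\,(X\cdot\nabla\zeta+\zeta\operatorname{div}X)-\int_Ns\,\zeta X\cdot\nabla f+\int_N(s-s^*)\zeta\,\frac{|\ell|}{\rho}.$$

On $N\setminus N'$ we have $s=s^*$ and $g=s^*f$, so the total integrand equals that of $d(f,\zeta)$. Moreover $|s-s^*||\ell|\le|f|$ everywhere. Both estimates follow from the Cauchy-Schwarz inequality. □

Let $d_i$ be the form $d$ for $\ell=\lambda_i^*$. Define the bounded symmetric operator $M:\mathcal D\to\mathcal D'$ by

$$\langle M\varphi,\psi\rangle=\sum_id_i\big(\varphi_i,(b_i-a_i)\psi_i\big).$$

For $\psi\in\mathcal D$, let $u^\psi$ denote any maximizer of $(\lambda^*+\psi,\cdot)$ over $U_{\rm ad}$. Put

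$$\Pi(\psi)=(u^\psi-u^*,\lambda^*+\psi),\qquad e(v)=-(\lambda^*,v).$$

For admissible $u$ we have $e(u-u^*)=\sum_i\int|\lambda_i^*||u_i-u_i^*|$ and

$$(u-u^*,\psi)\le e(u-u^*)+\Pi(\psi).\tag{4}$$

**Lemma 3.4 (Derivative of the Switching Law)**

*(a) We have $\|u^\psi-u^*\|_{\mathcal D'}\le C\|\psi\|_{\mathcal D}$ and $0\le\Pi(\psi)\le C\|\psi\|_{\mathcal D}^2$. Moreover $\|u-u^*\|_{\mathcal D'}^2\le Ce(u-u^*)$ on $U_{\rm ad}$.*

*(b) If $\tau_n\searrow0$ and $\psi_n\rightharpoonup\psi$ in $\mathcal D$, then $(u^{\tau_n\psi_n}-u^*)/\tau_n\rightharpoonup M\psi$ in $\mathcal D'$.*

*(c) If $\psi_n\to\psi$ strongly, the convergence in (b) is strong. Both $\Pi(\tau_n\psi_n)/\tau_n^2$ and $e(u^{\tau_n\psi_n}-u^*)/\tau_n^2$ then tend to $\frac12\langle M\psi,\psi\rangle\ge0$.*

*(d) Admissible controls that converge to $u^*$ in $\mathcal D'$, or weakly in $L^2(Q)$, converge strongly in $L^2(Q)$.*

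**Proof:** (a) Apply Lemma 3.3 with $f=\psi_i$, with $s=(u_i^\psi-a_i)/(b_i-a_i)$ on $Q_i$, and with $\zeta$ equal to $b_i-a_i$ times a test function. This gives the first bound. The second follows from $\Pi(\psi)\le(u^\psi-u^*,\psi)$. The third follows by optimizing (4) over $\psi$.

(b), (c) The sets $N_n=Q_i\cap\{|\lambda_i^*|\le\tau_n|\psi_{n,i}|\}$ have measure tending to zero. For a fixed test function, $|\zeta|_{N_n}\to0$, and (3) gives (b). If $\psi_n\to\psi$, then $|\psi_{n,i}|_{N_n}\to0$, and (3) gives strong convergence. The two scalar limits follow from

$$\Pi(\tau\psi)=\int_0^\tau(u^{\sigma\psi}-u^*,\psi)\,d\sigma,\qquad e(u^\psi-u^*)=(u^\psi-u^*,\psi)-\Pi(\psi).$$

(d) The set $U_{\rm ad}$ is bounded in $L^\infty(Q)$, so in both cases we have weak convergence in $L^2(Q)$. Then $e(u_n-u^*)\to0$, which gives convergence in measure. □

We introduce the curvature term

$$\Psi(v)=\sup_{\psi\in\mathcal D}\big\{2\langle v,\psi\rangle-\langle M\psi,\psi\rangle\big\}\in[0,\infty],\qquad v\in\mathcal D' .$$

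It satisfies $\|v\|_{\mathcal D'}^2\le\|M\|\Psi(v)$ and

$$\Psi(M\psi+h)=\langle M\psi,\psi\rangle+2\langle h,\psi\rangle+\Psi(h).\tag{5}$$

**Remark 3.5 (Surface Form)** Suppose that for a.e. $t$ the function $\lambda_i^*(\cdot,t)$ is $C^1$ in $\Omega$, with nonzero gradient on its zero set $\Gamma_i(t)\subset\Omega$. Then

$$\langle M\psi,\psi\rangle=\sum_i\int_0^T\!\!\int_{\Gamma_i(t)}\frac{(b_i-a_i)\,\psi_i^2}{|\nabla\lambda_i^*|}\,ds\,dt .$$

For compact support in $\Omega$ this is the divergence theorem. The general case follows by cutting off near $\partial\Omega$, using Hardy's inequality and monotone convergence. Thus $M\psi$ is a line force on the switching curves.

To include $\gamma>0$, put $m=(a+b)/2$, $\beta_i=\max(|a_i|,|b_i|)$ and

$$R(s)=\sum_i\int_Q(b_i-a_i)\big(s\beta_i-|\lambda_i^*|\big)^+,\qquad r(\gamma)=\gamma\sup_{s\ge\gamma}\frac{\sqrt{R(s)}}{s},\qquad r(0)=0 .$$

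Since $R(s)\le Cs$, we always have $r(\gamma)\le C\sqrt\gamma$. We say that the bounds have *finite energy* if $a,b\in\mathcal D$. An example is given by bounds supported in a compact subset of $\Omega$. For such bounds $R(s)\le\Pi(s\beta)+\Pi(-s\beta)\le Cs^2$, and therefore $r(\gamma)\le C\gamma$.

**Lemma 3.6 (Tikhonov Term)**

*(a) Let $u$ solve the variational inequality in (OS) with $\gamma\ge0$ and $\lambda=\lambda^*+\varphi$. Then $v=u-u^*$ satisfies*

$$e(v)\le2(v,\varphi)+4r(\gamma)^2,\qquad\|v\|_{\mathcal D'}\le C\big(\|\varphi\|_{\mathcal D}+r(\gamma)\big).$$

*(b) Let $u_n$ solve it with $\gamma_n\ge0$ and $\lambda^*+\tau_n\varphi_n$, where $\tau_n\searrow0$ and $\varphi_n\rightharpoonup\varphi$ in $\mathcal D$. Put $v_n=(u_n-u^*)/\tau_n$. If $r(\gamma_n)=o(\tau_n)$, then $v_n\rightharpoonup M\varphi$.*

*(c) If instead $a,b\in\mathcal D$ and $\gamma_n/\tau_n\to\hat\gamma$, then $v_n\rightharpoonup M(\varphi-\hat\gamma m)$. The convergence is strong if $\varphi_n\to\varphi$.*

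**Proof:** For any admissible $u$, $v=u-u^*$ and $0<\eta\le1$,

$$\gamma\sum_i\int\beta_i|v_i|\le\eta\,e(v)+\eta R(\gamma/\eta)\le\eta\,e(v)+r(\gamma)^2/\eta.\tag{6}$$

(a) Testing with $u^*$ gives $(v,\varphi)\ge e(v)+\gamma(u,v)$. Use (6) with $\eta=1/2$, and then Lemma 3.4(a).

(b) Fix $\psi\in\mathcal D$ and let $\tilde u_n=u^{\tau_n(\varphi_n+\psi)}$. By (a), both $e(u_n-u^*)$ and $e(\tilde u_n-u^*)$ are $O(\tau_n^2)$. Adding the two variational inequalities and using (6), we get

$$\tau_n(\psi,\tilde u_n-u_n)\ge-\gamma_n(u_n,\tilde u_n-u_n)\ge-C\eta\tau_n^2-2r(\gamma_n)^2/\eta .$$

Divide by $\tau_n^2$, and let $n\to\infty$ and then $\eta\to0$. Every weak cluster point $v$ of $v_n$ satisfies $\langle v,\psi\rangle\le\langle M(\varphi+\psi),\psi\rangle$. Replacing $\psi$ by $\pm t\psi$ with $t\to0$ gives $v=M\varphi$.

(c) Let $k^\theta=a+\theta(b-a)$. For $\gamma>0$, the projection of $\lambda_i/\gamma$ onto $[a_i,b_i]$ equals

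$$a_i+(b_i-a_i)\int_0^1\chi_{\{\lambda_i-\gamma k_i^\theta>0\}}\,d\theta.\tag{7}$$

So $u_n$ is the mean over $\theta$ of the controls $u^{\tau_n\varphi_n-\gamma_nk^\theta}$. Apply Lemma 3.4 and dominated convergence. □

The limits just obtained are not functions. We therefore solve the linearized equation by transposition.

**Lemma 3.7 (Linearized Navier-Stokes Equations)** *For $v\in\mathcal D'$, $f\in L^2(V')$ and $g\in H$ there is a unique $z\in E$ with*

$$\langle L^*\psi,z\rangle+(\psi(T),z(T))=\langle v+f,\psi\rangle+(g,\psi(0))\quad\text{for all }\psi\in W.\tag{8}$$

*The solution operator is bounded into $E$ and compact into $L^2(L^4(\Omega))$.*

**Proof:** By Lemma 2.1, (8) determines $(z,z(T))\in L^2(V)\times H$ and bounds it by the data.

For $v\in L^2(Q)^2$, $z$ is the usual solution in $W$. Test on $(0,s)$ with the solution of $L^*\psi=0$, $\psi(s)=z(s)$. Continuing $\psi$ beyond $s$ by the Stokes semigroup shows that $\|\chi_{(0,s)}\psi\|_{\mathcal D}\le C\|z(s)\|$, uniformly in $s$. This bounds $z$ in $C([0,T];H)$. The general case follows by density.

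For $\xi\in V$ we have

$$(z(t)-z(s),\xi)=\langle v+f,\chi_{(s,t)}\xi\rangle-\int_s^t\langle\nu^*Az+B(y^*,z)+B(z,y^*),\xi\rangle .$$

So the functions $(z(\cdot),\xi)$ are equicontinuous for bounded data. Since $V\subset H$ compactly, the solutions are relatively compact in $L^2(H)$. By interpolation with $L^2(V)$ they are relatively compact in $L^2(L^4(\Omega))$. □

Write $z=Sv$ if $f=0$ and $g=0$. From now on the state equation in (LS) is meant in the sense of (8), and (1) remains valid. Since $\lambda^*\in L^\infty(V)$, the map $z\mapsto G(\lambda^*)z$ is bounded from $L^2(L^4(\Omega))$ to $L^2(V')$. Hence $\Upsilon$ is lower semicontinuous along solutions of (8) with weakly convergent data.

**Assumption 3.8 (Second Order Condition)** *$\Psi(v)+\Upsilon(Sv)>0$ for all $v\in\mathcal D'\setminus\{0\}$.*

This holds if $\Upsilon\ge0$, but $\Upsilon$ may be indefinite.

**Theorem 3.9 (Quadratic Growth)** *Under Assumptions 3.1 and 3.2, Assumption 3.8 holds if and only if there is $c>0$ such that*

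$$J(u)\ge J(u^*)+c\|u-u^*\|_{\mathcal D'}^2$$

*for all admissible $u$ in an $L^2(Q)$-neighborhood of $u^*$.*

**Proof:** Let $u_n\to u^*$ in $L^2(Q)$, and suppose that $v_n=(u_n-u^*)/\tau_n$ is bounded in $\mathcal D'$. Then $z_n=(y_n-y^*)/\tau_n$ solves $Lz_n=v_n-B(y_n-y^*,z_n)$. By Lemmas 2.1 and 3.7, $z_n-Sv_n\to0$ in $E$.

Let Assumption 3.8 hold. If the growth estimate fails, then by Lemma 3.4(a) there are $u_n\to u^*$ with $\tau_n^2:=e(u_n-u^*)>0$ and $J(u_n)-J(u^*)\le\tau_n^2/n$. Along a subsequence, $v_n\rightharpoonup v$. By (4) and Lemma 3.4(c), $\Psi(v)\le2$. By (2), $\Upsilon(Sv)\le-2$. Assumption 3.8 forces $v=0$, which contradicts the last inequality.

Conversely, insert $u^{\tau\psi}$ into the growth estimate. By (2) and Lemma 3.4,

$$\Psi(v)+\Upsilon(Sv)\ge2c\|v\|^2_{\mathcal D'}\qquad\text{for }v=M\psi .$$

If $\Psi(v)<\infty$, then $v$ is continuous for the seminorm $\langle M\cdot,\cdot\rangle^{1/2}$. The Riesz theorem yields $\psi_k$ with $\Psi(v-M\psi_k)\to0$. So the inequality extends to $v$. □

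The derivative will be the solution in $E\times\mathcal D'\times W$ of the system

$$\text{(LS)}\qquad\text{together with}\qquad v=M(\varphi-\hat\gamma m).\tag{DOS}$$

Here $\hat\gamma\neq0$ is permitted only if $a,b\in\mathcal D$. The associated linear-quadratic problem is

$$\begin{aligned}&\text{minimize }\ \tfrac12\Psi(v)+\tfrac12\Upsilon(z)-\langle\delta_1,z\rangle-(\delta_2,z(T))+\hat\gamma\langle v,m\rangle\\&\text{subject to }\ Lz=v+\delta_3,\quad z(0)=\delta_4.\end{aligned}\tag{DQP}$$

**Lemma 3.10 (Linearized Optimality System)**

*(a) Under Assumption 3.8, (DOS) has at most one solution. If it exists, it gives the unique minimizer of (DQP).*

*(b) Let $(z_n,v_n,\varphi_n)$ solve (LS) with data $\delta_n\rightharpoonup\delta$, and let $v_n\rightharpoonup v$ in $\mathcal D'$. Then $(z_n,\varphi_n)$ converges, weakly in $L^2(V)\times W$ and strongly in $L^2(Q)$, to the solution $(z,\varphi)$ of (LS) for $(v,\delta)$. If also $\delta_n\to\delta$ and $\liminf\langle v_n,\varphi_n\rangle\ge\langle v,\varphi\rangle$, then $\varphi_n\to\varphi$ in $W$.*

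**Proof:** (a) For the difference of two solutions, (1) and (5) give $\Psi(v)+\Upsilon(Sv)=0$. So the difference vanishes. By (5) and (8), replacing the control $v$ of a solution by $v+h$ raises the objective by $\frac12(\Psi(h)+\Upsilon(Sh))$.

(b) The first claim follows from Lemmas 2.1 and 3.7. Under the additional hypotheses, (1) gives $\limsup\Upsilon(z_n)\le\Upsilon(z)$. The lower order terms of $\Upsilon$ converge. Hence $\alpha_R^*z_n$ converges strongly in $L^2(V)$, and $\alpha_T^*z_n(T)$ converges strongly in $H$. So the data of the adjoint equation converge strongly. □

## 4 Differential Stability of the Nonlinear Optimality System

Let $P_d=\{\hat p\in P:\hat\gamma\ge0\}$ if the bounds have finite energy, and $P_d=\{\hat p\in P:\hat\gamma=0\}$ otherwise. For $\varepsilon>0$, let $\mathcal S(p)$ be the set of solutions of (OS) with $\|u-u^*\|<\varepsilon$.

**Theorem 4.1** *Under Assumptions 3.1, 3.2 and 3.8 there are $\varepsilon,C>0$ and a neighborhood $\mathcal B$ of $p^*$ in $\{p\in P:\gamma\ge0\}$ with the following properties.*

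*(a) For $p\in\mathcal B$, the set $\mathcal S(p)$ contains a local minimizer of (P(p)). Each of its elements satisfies*

$$\|y-y^*\|_E+\|u-u^*\|_{\mathcal D'}+\|\lambda-\lambda^*\|_W\le C\big(\|p-p^*\|_P+r(\gamma)\big).\tag{9}$$

*The term $r(\gamma)$ can be omitted if $p-p^*\in P_d$.*

*(b) For $\hat p\in P_d$, the system (DOS) with $\delta=\delta(\hat p)$ has a unique solution $(\hat y,\hat u,\hat\lambda)$. It depends linearly and boundedly on $\hat p$, and $(\hat y,\hat u)$ is the unique minimizer of (DQP). If $\tau_n\searrow0$, $\hat p_n\to\hat p$ in $P_d$ and $(y_n,u_n,\lambda_n)\in\mathcal S(p^*+\tau_n\hat p_n)$, then*

$$\frac{(y_n,u_n,\lambda_n)-(y^*,u^*,\lambda^*)}{\tau_n}\to(\hat y,\hat u,\hat\lambda)\qquad\text{strongly in }E\times\mathcal D'\times W .$$

*(c) As $\hat p\to0$ in $P_d$, uniformly over $(y,u,\lambda)\in\mathcal S(p^*+\hat p)$,*

$$\|y-y^*-\hat y\|_{L^2(Q)}+\|\lambda-\lambda^*-\hat\lambda\|_{L^2(Q)}=o(\|\hat p\|_P).$$

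**Proof:** We write $(z_n,v_n,\varphi_n)$ for the difference quotients with denominator $\tau_n$.

*The estimate.* Suppose that no $\varepsilon$, $C$, $\mathcal B$ give (9). Then there are solutions with $p_n\to p^*$ and $u_n\to u^*$ in $L^2(Q)$ for which the left-hand side $\tau_n$ of (9) exceeds $n(\|p_n-p^*\|_P+r(\gamma_n))$. By Lemma 2.1, $\tau_n\to0$. The quotients have norm one, and by Lemma 2.2 they solve (LS) with $\delta_n\to0$.

By Lemmas 3.6(b) and 3.10(b), every weak cluster point solves the homogeneous system (DOS). Hence it is zero. Lemma 3.6(a) gives $\liminf\langle v_n,\varphi_n\rangle\ge0$, so $\varphi_n\to0$ in $W$ by Lemma 3.10(b). Then $v_n\to0$ in $\mathcal D'$ by Lemma 3.6(a), and $z_n\to0$ in $E$ by Lemma 3.7. This contradicts the normalization.

*Existence.* Decrease $\varepsilon$ so that the growth estimate of Theorem 3.9 holds for $\|u-u^*\|\le\varepsilon$. By Lemma 2.1, the objective of (P(p)) attains its minimum over the admissible controls in this ball. As $p\to p^*$, weak cluster points of such minimizers minimize $J$ over the same set, and so they equal $u^*$. By Lemma 3.4(d) the convergence is strong. For $p$ near $p^*$ these minimizers thus lie in the open ball. They are local minimizers and belong to $\mathcal S(p)$.

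*Differentiability.* In the situation of (b), the quotients are bounded by (9), and $u_n\to u^*$ in $L^2(Q)$ by Lemma 3.4(d). By Lemma 2.2 they solve (LS) with $\delta_n\to\delta(\hat p)$. By Lemmas 3.6 and 3.10, every weak cluster point solves (DOS). This proves existence and boundedness of $(\hat y,\hat u,\hat\lambda)$. Uniqueness gives linearity and weak convergence of the whole sequence.

Let $\tilde u_n$ solve the variational inequality with $\gamma_n$ and $\lambda^*+\tau_n\hat\lambda$, and put $\tilde v_n=(\tilde u_n-u^*)/\tau_n$. By Lemma 3.4(c) or 3.6(c), $\tilde v_n\to\hat u$ strongly. Monotonicity gives $(v_n-\tilde v_n,\varphi_n-\hat\lambda)\ge0$, and hence

$$\liminf\langle v_n,\varphi_n\rangle\ge\langle\hat u,\hat\lambda\rangle.\tag{10}$$

By Lemma 3.10(b), $\varphi_n\to\hat\lambda$ in $W$. Then $v_n\to\hat u$ in $\mathcal D'$, again by Lemma 3.4(c) or 3.6(c). Finally $z_n\to\hat y$ in $E$ by Lemma 3.7.

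*The remainder.* Let $p_n=p^*+\tau_n\hat p_n$ with $\tau_n\searrow0$ and unit vectors $\hat p_n\in P_d$. We may assume $\hat p_n\rightharpoonup\hat p$. The identification of the weak limit above uses only $\delta_n\rightharpoonup\delta(\hat p)$. So $(z_n,\varphi_n)\to(\hat y,\hat\lambda)$ in $L^2(Q)$. By Lemma 3.10(b), the solutions of (DOS) for $\hat p_n$ have the same limit in $L^2(Q)$. This proves (c). □

Example 7.3 shows that $\mathcal S(p)$ may contain several states. We next give conditions that exclude this. Fix $q>4$ and let $V_q=V\cap W^{2-2/q,q}(\Omega)^2$. Let $P_q$ be the space of parameters with $\gamma=0$, $y_Q\in L^q(Q)^2$ and $y_T,y_0\in V_q$, with its natural norm.

**Theorem 4.2 (Uniqueness and Lipschitz Continuity)** *In addition to the hypotheses of Theorem 4.1, let $\partial\Omega$ be of class $C^3$ and $p^*\in P_q$. Suppose that one of the following holds.*

*(i) $\alpha_T^*,\alpha_R^*>0$, and $\rho_1,\rho_2>0$ on $(\Omega\setminus F)\times[0,T]$ for a finite set $F$.*

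*(ii) $\rho_i\ge c>0$ on $Q_i$ for $i=1,2$.*

*Then for $p,\bar p$ near $p^*$ in $P_q$, and for arbitrary elements of $\mathcal S(p)$ and $\mathcal S(\bar p)$,*

$$\|y-\bar y\|_{L^2(V)}+\|y(T)-\bar y(T)\|+\|\lambda-\bar\lambda\|_W\le C\|p-\bar p\|_P .$$

*In particular, the state and the adjoint are locally unique.*

**Proof:** We use Solonnikov's theorem [12]. For $2\le s<\infty$, the Stokes solution with force in $L^s(Q)^2$ and initial value in $V_s$ lies in $W_s^{2,1}(Q)$, with norm bounded by those of the data. Starting from $H^{2,1}$, we move the convection terms to the right-hand side and apply this result finitely many times, together with the parabolic Sobolev embeddings. This bounds first $y$ and then $\lambda$ in $W_q^{2,1}(Q)$. That space embeds compactly into $C([0,T];C^1(\overline\Omega))$. By (9) and Lemmas 2.1 and 3.4(d), we conclude that $\lambda\to\lambda^*$ in $C([0,T];C^1(\overline\Omega))$ and in $H^{2,1}$ as $p\to p^*$ in $P_q$.

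If the claim fails, there are pairs with $p_n,\bar p_n\to p^*$ whose left-hand side $\tau_n$ exceeds $n\|p_n-\bar p_n\|_P$. By Lemma 2.2 the quotients $(z_n,v_n,\varphi_n)$ solve (LS) with $\delta_n\to0$. Along a subsequence, $z_n\rightharpoonup z$ in $L^2(V)$, $z_n(T)\rightharpoonup z_T$ in $H$ and $\varphi_n\rightharpoonup\varphi$ in $W$.

Let $\xi\in C_c^\infty(\Omega\setminus F)^2$ be solenoidal, with $F=\emptyset$ in case (ii). Apply Lemma 3.3 with

$$\ell=\bar\lambda_{n,i},\qquad f=\tau_n\varphi_{n,i},\qquad\zeta=(b_i-a_i)\eta(t)\xi_i(x).$$

On $N$ the functions $\rho$ are uniformly positive, and the weights $w$ are bounded in $L^2$. The coefficients $\chi_{\{\ell>0\}}X$ and $\chi_{\{\ell>0\}}\operatorname{div}X$ converge in $L^2(N)$ to those of $\lambda_i^*$. Also $|N'|\to0$. Since $W\subset L^4(Q)^2$, we obtain

$$|(v_n,\eta\xi)|\le C_\xi\|\eta\|_{L^4(0,T)},\qquad(v_n,\eta\xi)\to\langle M\varphi,\eta\xi\rangle\quad\text{for }\eta\in C^1[0,T].$$

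Such fields $\xi$ are dense in $V$. To see this, write a smooth solenoidal field near $x_0\in F$ as $\nabla^\perp\omega$ with $\omega(x_0)=0$, and subtract $\nabla^\perp(\chi_j\omega)$. Here $\chi_j$ is a logarithmic cutoff between the radii $j^{-2}$ and $j^{-1}$. The correction has $H^1$ norm $O((\log j)^{-1/2})$.

The bound on $v_n$ makes the functions $(z_n(\cdot),\xi)$ equicontinuous. As in Lemma 3.7, $z_n\to z$ in $L^2(L^4(\Omega))$. The products $\eta\xi$ span a dense subspace of $W$. So $(z,z_T)$ satisfies (8) with $v=M\varphi$, $f=0$, $g=0$. Hence $(z,M\varphi,\varphi)$ solves the homogeneous system (DOS) and vanishes.

Since $(v_n,\varphi_n)\ge0$, identity (1) gives $\alpha_R^*z_n\to0$ in $L^2(V)$ and $\alpha_T^*z_n(T)\to0$ in $H$. Therefore $\varphi_n\to0$ in $W$. In case (i) this contradicts the normalization. In case (ii), Lemma 3.3 applies with every $\psi\in W$ and gives $|(v_n,\psi)|\le C\|\varphi_n\|_W\|\psi\|_W$. By (8), $z_n\to0$ in $L^2(V)$ and $z_n(T)\to0$, which is again a contradiction. □

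The same compactness argument recovers the theorem of [7] under a weaker hypothesis. Refinements of this kind are familiar for $\gamma^*>0$; compare [9, 11]. We include this one so that the whole range $\gamma^*\ge0$ is covered.

**Proposition 4.3 (Positive Control Cost)** *Let $\gamma^*>0$ and $a,b\in L^2(Q)^2$. Let $\mathcal N$ consist of those $v\in L^2(Q)^2$ whose components vanish where $a_i=b_i$ or $\gamma^*u_i^*\ne\lambda_i^*$. Suppose that $\gamma^*\|v\|^2+\Upsilon(Sv)>0$ on $\mathcal N\setminus\{0\}$. Then (OS) has locally unique solutions for $p$ near $p^*$. They are Lipschitz continuous, and directionally differentiable at $p^*$, in $H^{2,1}\times L^2(Q)\times W$.*

**Proof:** Here $S$ is the usual solution operator into $H^{2,1}$, and $\Upsilon\circ S$ is weakly continuous on $L^2(Q)^2$. So there is no sequence of unit vectors $v_n\rightharpoonup v\in\mathcal N$ with $\gamma^*+\Upsilon(Sv_n)\le o(1)$.

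If quadratic growth in $L^2(Q)$ failed, (2) would produce such a sequence. Existence then follows as in Theorem 4.1.

If the two-point Lipschitz estimate failed, the normalized control differences would form such a sequence. Indeed, $u$ is the projection of $\lambda/\gamma$. Hence $v_n\to0$ in measure where $\gamma^*u_i^*\neq\lambda_i^*$, and $\gamma^*\|v_n\|^2\le(v_n,\varphi_n)+o(1)$. By (1), the right-hand side equals $-\Upsilon(Sv_n)+o(1)$.

Finally, difference quotients of $\lambda$ converge in $L^2(Q)$ along subsequences. The projection is Hadamard directionally differentiable in $L^2(Q)$, so those of $u$ converge too. The limit solves (LS), with $v$ the projection of $(\varphi-\hat\gamma u^*)/\gamma^*$ onto the critical cone. This cone lies in $\mathcal N$, so by (1) the limit is unique. Lemma 2.1 gives convergence of the quotients of $(y,\lambda)$. □

## 5 Taylor Expansion of the Minimum Value Function

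Let $\Phi(p)$ be the objective value of any element of $\mathcal S(p)$. Put

$$\mathcal L(y,u,p)=J(y,u;p)+\langle y_t+\nu Ay+B(y,y)-u,\lambda^*\rangle+(y(0)-y_0,\lambda^*(0)).$$

**Theorem 5.1** *Under the hypotheses of Theorem 4.1, and for $\hat\gamma=0$,*

$$\Phi(p^*+\tau\hat p)=\Phi(p^*)+\tau\mathcal L_p\hat p+\tau^2\Big(\tfrac12\mathcal L_{pp}(\hat p,\hat p)+\min\text{(DQP)}\Big)+o(\tau^2)\qquad(\tau\searrow0).$$

*The derivatives are taken at $(y^*,u^*,p^*)$, and $\delta=\delta(\hat p)$ in (DQP).*

**Proof:** On feasible points $J=\mathcal L$, and $\mathcal L$ is a polynomial. With $z=y-y^*$ and $\|z\|_E=O(\tau)$, its expansion reads

$$\Phi(p^*)+e(u-u^*)+\tfrac12\Upsilon(z)+\tau\mathcal L_p\hat p-\tau\big(\langle\delta_1,z\rangle+(\delta_2,z(T))\big)+\tfrac{\tau^2}2\mathcal L_{pp}(\hat p,\hat p)+O(\tau^3).$$

By Theorem 4.1(b) and Lemma 3.4(c), $z/\tau\to\hat y$ in $E$ and $e(u-u^*)/\tau^2\to\frac12\Psi(\hat u)$. □

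## 6 Problems without Terminal Observation

If $\alpha_T^*=0$, then $\lambda^*(T)=0$, and Assumption 3.2 cannot be expected up to the final time. We show that it is not needed there.

Let $\alpha_Q^*+\alpha_R^*>0$. We keep $\alpha_T=0$ fixed, and we also keep $\alpha_R=0$ fixed if $\alpha_R^*=0$. Put

$$(Z,\Lambda)=(L^2(V),W)\ \text{ if }\alpha_R^*>0,\qquad(Z,\Lambda)=(L^2(H),H^{2,1})\ \text{ if }\alpha_R^*=0 .$$

Suppose that Assumption 3.2 holds on $(0,s)$ for every $s<T$, and let $\mathcal D_s$ be the corresponding space. Controls in (DOS) are now functionals that are bounded on each $\mathcal D_s$. The operators $M$ and $S$ act on each interval $(0,s)$, and the supremum defining $\Psi$ is taken over $\bigcup_s\mathcal D_s$.

**Theorem 6.1** *In this setting, let Assumption 3.1 hold and let $\nabla\lambda^*$ be continuous on $\overline Q$. Suppose that $\Psi(v)+\Upsilon(Sv)>0$ whenever $v\ne0$ and $Sv\in Z$. Then, for suitable $\varepsilon$ and for $p$ near $p^*$ with $\gamma\ge0$, the set $\mathcal S(p)$ contains a local minimizer. All its elements satisfy*

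$$\|y-y^*\|_Z+\|\lambda-\lambda^*\|_\Lambda\le C\big(\|p-p^*\|_P+r(\gamma)\big).$$

*For directions $\hat p_n\to\hat p$ with $\hat\gamma_n=0$, the difference quotients converge strongly in $Z\times\mathcal D_s'\times\Lambda$ for every $s<T$. Their limit is the unique solution of (DOS) with $(z,\varphi)\in Z\times\Lambda$.*

**Proof:** We first collect four facts.

(A) Since $\nabla\lambda^*(T)=0$, there is $s<T$ with

$$\Upsilon(z)\ge c\|z\|_Z^2-C\|z\|^2_{L^2(\Omega\times(0,s))}.$$

Suppose that $z_n\rightharpoonup z$ in $Z$ and $z_n\to z$ in $L^2(\Omega\times(0,s))$. Since $\Upsilon(z_n)-\Upsilon(z)=\Upsilon(z_n-z)+o(1)$, we get $\Upsilon(z)\le\liminf\Upsilon(z_n)$. If $\limsup\Upsilon(z_n)\le\Upsilon(z)$, then $z_n\to z$ in $Z$.

(B) When the second solution in Lemma 2.2 is the nominal one, the remainders in $\delta_1$ and $\delta_3$ are bounded in $Z'$ and $\Lambda'$, respectively, by $C\kappa(\|z\|_Z+\|\varphi\|_\Lambda+\|\hat p\|_P)$. For $\alpha_R^*=0$ this follows from $\|\nabla\psi\|_{L^4(Q)}\le C\|\psi\|_{H^{2,1}}$ and

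$$\langle Az,\psi\rangle=-(z,\Delta\psi),\qquad\langle B(y-y^*,z),\psi\rangle=-(B(y-y^*,\psi),z).$$

Also, $K:Z\to Z'$ is bounded.

(C) Lemmas 3.4, 3.6 and 3.7 apply on each interval $(0,s)$. Hence, on $(0,s)$,

$$\|v\|_{\mathcal D_s'}+\|z\|_E\le C_s\big(\|\varphi\|_\Lambda+\|\hat p\|_P+r(\gamma)\big).$$

The inequality $(v,\varphi)\ge-2r(\gamma)^2$ holds on all of $Q$, since its proof does not use Assumption 3.2.

(D) Let $(z,v,\varphi)$ solve (DOS) with $(z,\varphi)\in Z\times\Lambda$. On $(0,s)$, identity (1) holds with the boundary term $(z(s),\varphi(s))$. We have $\varphi(T)=0$ and $\varphi_t\in Z'$, so Hardy's inequality gives $\varphi/(T-t)\in Z'$. Thus $|(z(t),\varphi(t))|/(T-t)$ is integrable, and the boundary term tends to zero along a sequence $s\nearrow T$. So (1) holds on $(0,T)$ with

$$\langle v,\varphi\rangle:=\sup_s\langle M\varphi,\varphi\rangle_{(0,s)}\ge\Psi(v).$$

In particular, (DOS) has at most one solution.

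We now repeat the earlier proofs. For growth, normalize by $\tau_n^2=e(u_n-u^*)+\|y_n-y^*\|_Z^2$, and suppose that $J(u_n)-J(u^*)\le\tau_n^2/n$ with $u_n\to u^*$. By (2), (4) and (A), the limit satisfies $\Psi(v)+\Upsilon(Sv)\le0$, so it is zero. Then (2) and (A) contradict the normalization. Hence $u^*$ is a strict local minimizer, and existence follows as in Theorem 4.1.

For the estimate, normalize by its left-hand side. By (B), (C) and (D), the weak limit is zero. Identity (1) and (C) give $\limsup\Upsilon(z_n)\le0$. So $z_n\to0$ in $Z$ by (A), and then $\varphi_n\to0$ in $\Lambda$, a contradiction.

For differentiability, the quotients converge weakly to the solution of (DOS). Since $\gamma_n=0$, we have $v_n\cdot\varphi_n\ge0$ pointwise. So (10) on the intervals $(0,s)$ implies (10) on $(0,T)$. Then (1), (D) and (A) give strong convergence of $z_n$ in $Z$. Strong convergence of $\varphi_n$ and $v_n$ follows as before. □

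## 7 Discussion of the Assumptions

Let $\mathrm d(x)=\operatorname{dist}(x,\partial\Omega)$. A *critical zero* of $\lambda_i^*$ is a point where $\lambda_i^*=0$ and $\nabla\lambda_i^*=0$.

**Lemma 7.1 (Nondegenerate Switching)** *Assumption 3.2 holds if $\nabla^2\lambda^*$ is bounded and each component has the following two properties.*

*(a) Near $\overline\Sigma$ we have $\lambda_i^*=\mathrm d\,h_i$, where $h_i$ and $\nabla h_i$ are continuous up to $\overline\Sigma$ and $|h_i|+|\nabla h_i|>0$ there.*

*(b) The function $\lambda_i^*$ is $C^2$ on $\Omega\times[0,T]$. At each critical zero in this set, $\partial_t\lambda_i^*\ne0$ and $\det\nabla^2\lambda_i^*\ne0$.*

**Proof:** Near $\Sigma$ we have $\rho_i=\mathrm d|h_i|+|h_i\nabla\mathrm d+\mathrm d\nabla h_i|^2$. Distinguishing the cases $|h_i|\ge\eta\,\mathrm d$ and $|h_i|<\eta\,\mathrm d$ for small $\eta$ gives $\rho_i\ge c\,\mathrm d^2$. This region is controlled by Hardy's inequality in $H_0^1(\Omega)$.

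Near a critical zero $(x_0,t_0)$, Taylor expansion gives

$$\rho_i\ge c\big(|x-x_0|^2+|t-t_0|\big)\ge c\,|x-x_0|\,|t-t_0|^{1/2}.$$

In particular there are finitely many such points. Expand $\psi=\sum_jf_j(t)\xi_j$ in Stokes eigenfunctions with eigenvalues $\mu_j$. Kato's inequality $\int|g|^2/|x|\le C\|g\|^2_{H^{1/2}(\mathbb R^2)}$ and interpolation between $H$ and $V$ give

$$\int_Q\frac{|\psi|^2}{|x-x_0||t-t_0|^{1/2}}\le C\sum_j\mu_j^{1/2}\int_0^T\frac{f_j^2\,dt}{|t-t_0|^{1/2}}\le C\sum_j\big(\mu_j\|f_j\|^2+\|f_j\|_\infty^2\big).$$

In the second step we split the integral at $|t-t_0|=1/\mu_j$. Since $\|f_j\|_\infty^2\le C(\mu_j\|f_j\|^2+\mu_j^{-1}\|f_j'\|^2)$, the sum is at most $C\|\psi\|_W^2$. □

Condition (b) allows switching curves to appear, vanish and reconnect.

**Proposition 7.2 (Failure of the Measure Condition)** *For every $\lambda\in L^2(V\cap H^2)$ and $i=1,2$,*

$$\varepsilon^{-1}\,|\{|\lambda_i|\le\varepsilon\}|\to\infty\qquad(\varepsilon\searrow0).$$

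*If Assumptions 3.1 and 3.2 hold and $b_i-a_i\ge c>0$, then $J$ does not grow quadratically in $L^1(Q)$ at $u^*$.*

**Proof:** By Fatou's lemma we may fix $t$. Take $i=2$. Along a.e. inner normal, $\lambda_2$ is $C^1$ up to the boundary and vanishes there. A second use of Fatou's lemma gives

$$\liminf_{\varepsilon\to0}\varepsilon^{-1}|\{|\lambda_2(\cdot,t)|\le\varepsilon\}|\ge c\int_{\partial\Omega}\frac{ds}{|\partial_n\lambda_2|}.$$

Since $\lambda$ is solenoidal and vanishes on $\partial\Omega$, the vector $\partial_n\lambda$ is tangential. Measure arc length $s$ from a point where $x_2$ is maximal. Then $|\partial_n\lambda_2|\le C|s|\,g(s)$ with $g=|\nabla\lambda|\in H^{1/2}(\partial\Omega)$.

The Sobolev inequality $\|g\|_{L^k}\le C\sqrt k\,\|g\|_{H^{1/2}}$ bounds the mean of $g$ over $(2^{-k-1},2^{-k})$ by $C\sqrt k$. By Jensen's inequality, this interval contributes at least $c/\sqrt k$ to the integral. So the integral diverges.

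For the second claim, switch $u_i^*$ to the opposite bound on $\{|\lambda_i^*|\le\varepsilon\}$. This set has measure $m_\varepsilon$ with $m_\varepsilon\to0$ and $m_\varepsilon/\varepsilon\to\infty$. By (2) and Lemmas 3.4(a) and 3.7,

$$J(u)-J(u^*)\le Ce(u-u^*)\le C\varepsilon m_\varepsilon=o(m_\varepsilon^2),$$

whereas $\|u-u^*\|_{L^1}\ge c\,m_\varepsilon$. □

**Example 7.3** Let $\Omega$ be the unit disc, and let $a<0<b$ be constant. Take $\nu^*,\alpha_Q^*,\alpha_T^*>0$, $\alpha_R^*\ge0$, $y_0^*=0$ and

$$\lambda^*=(1-|x|^2)(-x_2,x_1)=\nabla^\perp\omega,\qquad\omega=-\tfrac14(1-|x|^2)^2,\qquad\nabla^\perp=(-\partial_2,\partial_1).$$

Let $u^*$ maximize $(\lambda^*,\cdot)$ over $U_{\rm ad}$, and let $y^*$ be its state. Define $y_Q^*$ and $y_T^*$ so that the adjoint equation holds.

*(a) The hypotheses are satisfied.* Lemma 7.1 applies, and $\mathcal D=L^2(H_0^1(\Omega))^2$. For $|a|,|b|\le1$, the operator $S$ is uniformly bounded and $\|M\|\le C|b-a|$. So Assumption 3.8 holds whenever the bounds are small, as we assume from now on. If $\alpha_R^*>0$, Theorem 4.2(i) applies as well. Multiplying $\lambda^*$ by $T-t$ and taking $\alpha_T^*=0$, $\alpha_Q^*\ge\|G(\lambda^*)\|_\infty$ gives an example for Theorem 6.1.

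*(b) The term $r(\gamma)$ in (9) cannot be replaced by $\gamma$.* Here $R(s)\le Cs^2|\log s|$ for small $s$, so $r(\gamma)=O(\gamma|\log\gamma|^{1/2})$. Let $a_1+b_1\ne0$. Suppose that the quotients with denominator $\gamma$ were bounded in $\mathcal D'\times W$ along a sequence $\gamma\to0$, with weak limit $(v,\varphi)$. By (7) and Lemma 3.3, for $\psi=(\psi_1(x),0)$ of compact support,

$$\langle M\varphi-v,\psi\rangle=T\,\frac{b_1^2-a_1^2}{2}\int_{-1}^1\frac{\psi_1(x_1,0)}{1-x_1^2}\,dx_1 .$$

Choose

$$\psi_1=\Big(1-\frac{2|x_2|}{1-|x_1|}\Big)^+\min\Big\{1,\Big(\frac{1-|x_1|}{\eta}-1\Big)^+\Big\}.$$

As $\eta\to0$, the left-hand side is $O(|\log\eta|^{1/2})$. The right-hand side has modulus at least $c|\log\eta|$. This is a contradiction.

*(c) Local uniqueness can fail.* Let $\alpha_R^*=0$ and $\alpha_Q^*<1/2$. Take a smooth cutoff $\chi$ equal to one near the origin, and put

$$\chi_\sigma=\chi\big(x/\sigma,(t-T/2)/\sigma^2\big),\qquad\tilde\lambda=\nabla^\perp\big(\omega-\chi_\sigma(\omega-\omega(x_1,0))\big).$$

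Since $\omega-\omega(x_1,0)=O(x_2^2)$, we have $\|\tilde\lambda-\lambda^*\|_{H^{2,1}}=O(\sigma)$. On a small box where $\chi_\sigma=1$, we have $\tilde\lambda=(0,x_1-x_1^3)$. Let $\tilde u$ maximize $(\tilde\lambda,\cdot)$, with $\tilde u_1=0$ on this box, and let $\tilde y$ be its state. Adjust $y_Q$ and $y_T$ so that $(\tilde y,\tilde u,\tilde\lambda)$ solves (OS). The resulting parameters $p_\sigma$ tend to $p^*$ in $P$, and $\tilde u\to u^*$ in $L^2(Q)$.

Fix a small $\sigma$ and a smooth function $\eta\ne0$ supported in the box. Let $f_k=k^{-2}\eta\cos k(x_1-x_2)$ and

$$z_k=\nabla^\perp\partial_2f_k=(-\Delta f_k,0)+\nabla\partial_1f_k=\eta\cos k(x_1-x_2)\,(1,1)+O(1/k).$$

Then $z_k$ solves the Stokes system with the force $v_k=(-(\partial_t-\nu^*\Delta)\Delta f_k,0)$. This is an admissible direction at $\tilde u$, and $(\tilde\lambda,v_k)=0$.

The linearized state at $\tilde y$ is $z_k+z_k'$, where $z_k'$ is driven by $-\operatorname{div}(\tilde y\otimes z_k+z_k\otimes\tilde y)$. This force tends weakly to zero in $L^2(V')$ and vanishes near $t=T$. Hence $z_k'\to0$ in $L^2(Q)$, and then $z_k'(T)\to0$ by the energy estimate. So the second derivative of the objective in the direction $v_k$ tends to

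$$\int_Q\eta^2\big(\alpha_Q^*-1+3x_1^2\big)<0 .$$

Thus $\tilde u$ is not a local minimizer. The element of $\mathcal S(p_\sigma)$ constructed in Theorem 4.1 has a smaller objective value, and therefore a different state.
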